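# Rate-function Optimal SCFDMA Uplink Scheduling for I.I.D. ON-OFF Channels, with Extensions to Multi-rate Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the longest queue exceeds a level $b$ in an uplink with $n$ users and $n$ sub-bands, where each user must receive consecutive sub-bands. The model is that of Bodas and Sadiq: arrivals and channel rates are bounded and i.i.d., bursts may exceed the top channel rate $K$, and a load condition holds. They showed that this probability can be made exponentially small in $n$. We prove an upper bound $I^*(b)$ on the exponent of every causal scheduler, with or without the single-carrier constraint. We then give a single-carrier scheduler of complexity $O(n^2)$ per timeslot. It attains $I^*(b)$ for every $b$ if the channels are ON-OFF, or if the largest burst is at least $5K$. In the other cases it attains at least $I^*(b-K)$, and a variant with $o(n)$ extra sub-bands attains $I^*(b)$.

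Thus, in this model, the single-carrier constraint costs at most a vanishing fraction of the bandwidth at the level of exponents. For ON-OFF channels it costs nothing.

**Keywords:** single-carrier FDMA, small-buffer large deviations, water-filling

## I. Introduction

Interactive traffic on a cellular uplink needs short queues at the handsets. The LTE uplink uses single-carrier frequency division multiple access (SCFDMA), in which the sub-bands given to a user must form an interval. Orthogonal frequency division multiple access (OFDMA) has no such restriction. We ask how much the restriction costs in buffer overflow.

Bodas and Sadiq [1] showed that it makes MaxWeight scheduling and packet draining NP-complete. They then considered $n$ users and $n$ sub-bands with i.i.d. arrivals and channels, where a user receives at most $M$ packets per timeslot and a sub-band carries at most $K<M$. Their main theorem concerns the Batch-and-allocate (BA) scheduler, of complexity $O(n^{2.5})$. Under a load condition, BA makes the overflow probability decay with a positive exponent, called the rate function. Their lower and upper bounds on this exponent do not match.

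Under the same assumptions, we prove the following.

1. No causal scheduler, even for OFDMA, has a rate function above a quantity $I^*(b)$ given by a variational formula (Theorem 1).
2. A single-carrier scheduler, Water-fill-and-pack (WP), attains $I^*(b)$ for all $b$ at once if the channels are ON-OFF or if $M\ge5K$ (Theorem 2). It uses neither $b$ nor the arrival and channel probabilities. Its complexity is $O(n^2)$, the size of the channel matrix (Theorem 3).
3. For all parameters of the model, WP attains at least $I^*(b-K)$ and at least twice the guarantee of [1]. With $\lceil n^{4/5}\rceil$ extra sub-bands, a variant attains $I^*(b)$ (Theorem 4).

Some condition is needed in item 2: Section VII gives a multi-rate system in which no scheduler with exactly $n$ sub-bands attains $I^*(1)$.

Two lessons follow. (i) The worst-case hardness of contiguous allocation does not prevent an optimal exponent on i.i.d. ON-OFF channels. (ii) Leveling the longest queues remains the right rule on this scale, although service comes in indivisible units of $K$ packets.

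## II. Related Work

For the OFDMA downlink, Bodas, Shakkottai, Ying and Srikant [2], [3] designed schedulers with optimal or positive queue-length rate functions. Their optimality results require $M\le K$; see the account in [6]. Sharma and Lin [4], Ji et al. [5], [6] and Qian et al. [7] allow bursts. They study packet delay over unit-rate ON-OFF channels, without contiguity, and serve the oldest packets first. That approach does not carry over to queue lengths, because future arrivals determine which queue is most urgent. Load balancing has also been shown to be optimal in other settings, for example with ON-OFF links and fractional server allocation [8], and in adversarial online allocation [9]. We know of no earlier matching bounds for the queue-length rate function at all buffer levels when $M>K$, even for OFDMA.

We borrow several ideas. The event of a burst followed by the disconnection of one user is from [4], [5]. The use of a perfect matching when demand exactly equals capacity is from [5], and measuring near-optimality by a shift of the threshold is from [6]. From [1] we take the reliance on top-rate channels and the draining argument in Lemma 5. The main new ingredients are the monotonicity result in Lemma 2 and an interval packing that fails, to exponential order, no more often than a user is disconnected.

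## III. System Model

There are $n$ queues (users) and $n$ servers (sub-bands). In timeslot $t$, queue $i$ receives $A_i(t)$ packets, and server $j$ can remove $X_{ij}(t)$ packets from it. All these variables are independent. The following assumptions from [1] hold throughout.

1. $\mathbb P(A_i(t)=a)=p_a>0$ for $0\le a\le M$, with $\sum_a p_a=1$.
2. $\mathbb P(X_{ij}(t)=x)=q_x$ for $0\le x\le K$, with $\sum_x q_x=1$, $q_K>0$ and $1\le K<M$.
3. $\sum_a p_a\lceil a/K\rceil=1-\alpha$ for some $\alpha\in(0,1)$.

The channels are *ON-OFF* if $q_0+q_K=1$.

A scheduler sees the past and the current arrivals and channels, and gives disjoint sets of servers $S_i(t)$ to the queues. The *single-carrier constraint* requires each $S_i(t)$ to be an interval. Queue $i$ is *offered* $\sum_{j\in S_i(t)}X_{ij}(t)$ packets of service, and

$$Q_i(t)=\Big(Q_i(t-1)+A_i(t)-\sum_{j\in S_i(t)}X_{ij}(t)\Big)^+ .$$

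| Symbol | Meaning |
|---|---|
| $\hat Q(t)$ | $\max_i Q_i(t)$ |
| $m_0$ | $\lceil M/K\rceil$ |
| $\beta,\ \beta'$ | $\log\frac1{q_0}$ and $\log\frac1{1-q_K}$, so that $0<\beta'\le\beta\le\infty$ |
| $D(y\Vert p)$ | $\sum_a y_a\log(y_a/p_a)$ |
| $\gamma$ | $\min\{D(y\Vert p):\sum_a y_a\lceil a/K\rceil\ge1\}$, which is positive |
| $\mathcal P_m$ | the probability distributions on $\{0,\dots,m\}$ |
| $\mu(f)$ | $\sum_x\mu(x)f(x)$ |

We use the convention $0\cdot\infty=0$. For an integer $b\ge0$, let $\underline I(b)$ and $\overline I(b)$ be the lower and upper limits, as $n\to\infty$, of

$$-\frac1n\log\mathbb P(\hat Q(t)>b)$$

in steady state. Theorem 3 of [1] states that under BA,

$$\underline I(b)\ge\frac{b+1}{M}\min\Big(\tau(\epsilon),\ \frac{\alpha}{4m_0(m_0+1)}\log\frac1{1-q_K^{m_0}}\Big).\tag{1}$$

Here $0<\epsilon<\alpha/(2Mm_0)$ and $\tau(\epsilon)=\inf\{D(y\Vert p):\max_a|y_a-p_a|\ge\epsilon\}$.

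## IV. An Upper Bound for All Schedulers

View a queue of length $x$ as a stack of *blocks*, whose heights are the positive numbers among $x,x-K,x-2K,\dots$. A server of rate $K$ removes the top block. For an integer $c$, put

$$N_c(x)=\lceil (x-c)^+/K\rceil .$$

For $c\ge0$ this counts the blocks higher than $c$. Since $N_c-N_{c+K}=\mathbf 1\{x>c\}$, the numbers $\mu(N_c)$, $c\ge0$, determine a distribution $\mu$. Write $\mu'\succeq\mu$ if $\mu'(N_c)\ge\mu(N_c)$ for all $c\ge0$.

The *water-filling map* $W$ acts on a distribution $\nu$ of queue lengths. It removes the highest unit mass of blocks, or all blocks if their mass is less than one. Thus

$$(W\nu)(N_c)=(\nu(N_c)-1)^+,\qquad c\ge0.\tag{2}$$

One server lowers $\sum_iN_c(Q_i)$ by at most one. So if $\nu$ and $\mu$ are the empirical queue-length distributions before and after any allocation of the $n$ servers, then

$$\mu\succeq W\nu.\tag{3}$$

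A *kernel* $\kappa$ assigns an arrival law $\kappa_x\in\mathcal P_M$ to each length $x$. Let $\mu*\kappa$ be the law of $x+a$ when $x\sim\mu$ and $a\sim\kappa_x$. Let $D(\kappa|\mu)=\sum_x\mu(x)D(\kappa_x\Vert p)$.

**Definition 1.** A *path* is a finite sequence of kernels $\kappa_1,\dots,\kappa_T$, together with

$$\mu_0=\delta_0,\qquad \nu_t=\mu_{t-1}*\kappa_t,\qquad \mu_t=W\nu_t .$$

Its *cost* is $\sum_tD(\kappa_t|\mu_{t-1})$. For $b\ge0$, let $J(b)$ be the infimum of the costs of paths, of any length, with $\nu_T(N_b)>1$. Define $J_0(b)$ likewise with $\nu_T(N_b)\ge1$. Set $J(b)=J_0(b)=0$ for $b<0$. Finally, put

$$I^*(b)=\min_{j\in\{0,1,2,\dots\}}\{\,j\beta+J(b-jM)\,\}.\tag{4}$$

The functions $J$, $J_0$ and $I^*$ are nondecreasing. In (4), arrivals first push some queue above $b-jM$, and that queue is then disconnected for $j$ timeslots.

**Lemma 1.** We have $J(0)=\gamma$. For $b\ge0$,

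$$J(b)\ge\Big\lceil\frac{b+1}{M-K}\Big\rceil\gamma,\qquad J(b)\ge J_0(b)\ge\max\Big\{J(b-K),\ \Big\lceil\frac{b+1}M\Big\rceil\gamma\Big\}.$$

Hence $I^*(0)=\min(\beta,\gamma)$. If $\beta\le\gamma$, then $I^*(b)=\lceil(b+1)/M\rceil\beta$.

*Proof.* See Appendix A. ∎

By (3), water-filling is best for the current timeslot. Another scheduler might still gain later, for instance by arranging the queue lengths favorably modulo $K$. The next lemma excludes this on the exponential scale.

**Lemma 2.** Fix $b\ge0$, $T\ge1$ and a nondecreasing $C^1$ function $\psi$. Put $U_T(\nu)=\psi(\nu(N_b))$ on $\mathcal P_{TM}$. For $t=T-1,\dots,0$, define on $\mathcal P_{tM}$

$$R_t(\mu)=\max_\kappa\{U_{t+1}(\mu*\kappa)-D(\kappa|\mu)\},\qquad U_t=R_t\circ W.$$

Then these functions are continuous, and $\mu'\succeq\mu$ implies $R_t(\mu')\ge R_t(\mu)$.

*Proof.* See Appendix B. ∎

**Theorem 1.** In the model of Section III, every causal scheduler, with or without the single-carrier constraint, satisfies $\overline I(b)\le I^*(b)$ for all $b\ge0$.

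*Proof.* See Appendix C. ∎

## V. The Water-fill-and-pack Algorithm

We now imitate $W$ using intervals. Take $n$ large and set

$$k=\lceil\sqrt{\log n}\,\rceil,\quad w=\lceil n^{1/10}\rceil,\quad v=\lceil n^{1/2}\rceil,\quad u=\lceil n^{2/3}\rceil,\quad \ell=\lceil n^{4/5}\rceil .$$

The last $k\lceil n^{3/4}\rceil$ servers form the *reserve*, which is cut into *cells* of $k$ consecutive servers. The other servers are cut into *windows* of $w$ consecutive servers, ignoring a remainder.

A pair $(i,j)$ is a *link* if $X_{ij}(t)=K$. An interval is *clear* for a queue if all its servers are linked to that queue. A queue is *weak* if fewer than $u$ cells are clear for it. A window is *adequate* for a queue if it would offer that queue at least $kK$ packets. All ties below are broken by index.

We begin with a subroutine.

---

**Greedy-augment (GA) algorithm**

**Input:** the bipartite graph of links.

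**Steps:**

1. Build a maximal matching greedily. Fail if $u$ or more queues are unmatched.
2. While there are an unmatched queue $i$ and an unmatched server $j$, do the following.
   - Choose $u$ neighbors of $i$ and $u$ neighbors of $j$. By maximality, all of them have partners.
   - Find a link $(i',j')$, where $i'$ is the partner of a chosen neighbor of $i$, and $j'$ is the partner of a chosen neighbor of $j$. Fail if the neighbors or the link do not exist.
   - If $i'$ and $j'$ are partners, augment along $i,j',i',j$. Otherwise augment along $i,\mathrm{partner}(i'),i',j',\mathrm{partner}(j'),j$.

**Output:** a perfect matching, or failure.

---

**Water-fill-and-pack (WP) algorithm**

**Input:** the lengths $Q_i(t-1)+A_i(t)$ and the rates $X_{ij}(t)$.

**Steps:**

1. Among the top $k$ blocks of every queue, select the $n-\ell$ highest, or all of them if there are fewer. Let $d_i$ be the number selected from queue $i$.
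2. If every $d_i\le1$, run GA. If it succeeds, allocate by its matching and stop.
3. Give each weak queue with $d_i\ge1$ an unused adequate window, if it has one.
4. Call a queue *waiting* if it is not weak, has $d_i\ge1$, and has no servers yet. Start at $j=1$. While $[j,j+k-1]$ lies before the reserve, apply the first rule that fits.
   - If this interval meets a window used in Step 3, increase $j$ by $1$.
   - If it is clear for a waiting queue $i$, give that queue its first $d_i$ servers and increase $j$ by $d_i$.
   - Otherwise call the interval a *miss* and increase $j$ by $k$.
5. Give each queue that is still waiting an unused clear cell, if it has one.

**Output:** disjoint intervals, at most one per queue.

---

Step 1 is water-filling with slightly reduced capacity. The sweep in Step 4 places almost all of the demand, and the reserve takes the rest. The few queues that cannot rely on the reserve choose first, from almost the whole band, and may use any nonzero rates. Step 2 covers the case in which every queue needs a server and none can be spared.

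We classify a timeslot by its channel matrix.

- It is *regular* if fewer than $v$ queues are weak and, for any $u$ queues and any $u$ disjoint nonempty intervals of length at most $k$, one of the intervals is clear for one of the queues.
- It is *faded* if some queue has fewer than $v$ adequate windows.
- It is *thin* if some queue or server has fewer than $u$ links.

**Lemma 3.** For large $n$,

$$\mathbb P(\text{not regular})\le e^{-n^{6/5}},\qquad \mathbb P(\text{faded})\le e^{-n\beta+o(n)},\qquad \mathbb P(\text{thin})\le e^{-n\beta'+o(n)}.$$

*Proof.* See Appendix D. ∎

**Lemma 4.** For large $n$, the following hold under WP in a regular timeslot.

(a) Fewer than $v$ queues are offered less than their demand $Kd_i$.

(b) If the timeslot is not faded, every queue is offered at least $Kd_i$.

(c) If it is neither faded nor thin, then $\hat Q(t)\le\hat Q(t-1)+M-K$.

*Proof.* See Appendix E. ∎

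The next lemma reduces the steady state to a finite horizon. Write $\mathbb P_0$ for the law of the system started empty.

**Lemma 5.** For large $n$, the queue-length chain under WP has a unique stationary distribution $\pi$. For every $L$ there is a $T$, independent of $n$, such that for large $n$,

$$\pi(\hat Q>b)\le\sum_{t=1}^T\mathbb P_0(\hat Q(t)>b)+e^{-nL}.$$

*Proof.* See Appendix F. ∎

In the limit, an overflow yields only the weak inequality that defines $J_0$, whereas Theorem 1 involves $J$. The last lemma bridges this gap.

**Lemma 6.** (a) Consider a path of length $T$ and nonnegative integers $h_0=0,h_1,\dots,h_T$. Suppose that $h_t\le h_{t-1}+M-K$ for all $t\ge1$, and that $\nu_t(N_{h_t-1})\ge1$ whenever $h_t\ge1$. Then the path costs at least $J(h_T-1)$.

(b) If $M\ge5K$, then $J_0=J$.

*Proof.* See Appendix G. ∎

We can now state the main result.

**Theorem 2.** Consider WP in the model of Section III, and let $b\ge0$.

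(i) Suppose that the channels are ON-OFF, or $M\ge5K$, or $\beta\le\gamma$, or $b=0$. Then

$$\lim_{n\to\infty}-\frac1n\log\pi(\hat Q>b)=I^*(b).$$

So WP is rate-function optimal among all causal schedulers, including those for OFDMA.

(ii) In all cases,

$$\underline I(b)\ge\max\Big\{I^*(b-K),\ \Big\lceil\frac{b+1}M\Big\rceil\min(\beta,\gamma)\Big\},$$

and this is at least twice the right side of (1).

*Proof.* See Appendix H. ∎

**Theorem 3.** WP needs $O(n^2)$ operations per timeslot in the worst case.

*Proof.* See Appendix I. ∎

## VI. Extensions

The conditions in Theorem 2(i) serve only to handle demand that equals capacity up to $o(n)$. A vanishing fraction of spare bandwidth removes them.

**Theorem 4.** Keep assumptions 1–3 of Section III, but let there be $n+\ell$ servers. Modify WP to select $n$ blocks in Step 1 and to skip Step 2. Then $\underline I(b)=\overline I(b)=I^*(b)$ for every $b\ge0$. Moreover, every causal scheduler with $n+o(n)$ servers, with or without the single-carrier constraint, has $\overline I(b)\le I^*(b)$.

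*Proof.* See Appendix J. ∎

## VII. Numerical Examples

We evaluate the bounds in two systems with $m_0=2$. In this case Cramér's formula gives $\gamma=-\log(P_1+2\sqrt{P_0P_2})$, where $P_i=\mathbb P(\lceil A_1(t)/K\rceil=i)$.

*The gain over (1).* Take $K=1$, $M=2$, $p=(0.8,0.1,0.1)$ and $q_1=0.3$. Then $\beta\approx0.357$ and $\gamma\approx0.407$, so WP attains the optimum $I^*(b)\approx0.357\lceil(b+1)/2\rceil$. The right side of (1) is below $0.0028\,(b+1)/2$, which is more than a hundred times smaller.

*The need for a condition in Theorem 2(i).* Take $K=2$, $M=3$, $p=(0.48,0.01,0.50,0.01)$ and $q=(0,0.9,0.1)$. Lemma 1 gives $I^*(1)=J(1)\ge2\gamma>0.86$. Suppose that every queue receives at least two packets, while queue 1 receives three and sees rate one on every server. Keeping all lengths at most one then requires $n+1$ servers. So every scheduler with $n$ servers has $\overline I(1)\le-\log(0.51\cdot0.9)<0.78$.

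## VIII. Conclusions

In the i.i.d. model of [1], we determined the optimal small-buffer rate function for ON-OFF channels, for multi-rate channels with $M\ge5K$, and for all parameters with $\lceil n^{4/5}\rceil$ spare sub-bands. In each case a single-carrier scheduler of quadratic complexity matches the best OFDMA exponent.

With exactly $n$ sub-bands and none of the conditions of Theorem 2(i), the optimum lies between $I^*(b-K)$ and $I^*(b)$, and we have not determined it. The parameters of WP were chosen for the proofs, and we make no claim about its performance at moderate $n$.

## Appendix A: Proof of Lemma 1

For a path, let $H_t$ be the largest point in the support of $\mu_t$. By (2),

$$H_t=\min\{c\ge0:\nu_t(N_c)\le1\},\qquad t\ge1.\tag{5}$$

For $c=H_{t-1}+M-K$ we have $N_c\le1$ on the support of $\nu_t$. Hence $H_t\le H_{t-1}+M-K$.

Suppose that $\nu_t(N_c)\ge1$ for some $c\ge H_{t-1}$. Then the arrivals in timeslot $t$ satisfy $\mathbb E\lceil A/K\rceil\ge1$. By convexity of relative entropy, that timeslot costs at least $\gamma$. This applies whenever $H_t>H_{t-1}$, which proves the first lower bound on $J$. To get $J(0)\le\gamma$, use one timeslot with arrival law $(1-\epsilon)y+\epsilon\delta_M$, where $y$ attains $\gamma$, and let $\epsilon\downarrow0$.

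Clearly $J\ge J_0$. Now let $\nu_T(N_b)\ge1$. If $b\ge K$, then $\nu_T(N_{b-K})>1$, so $J_0(b)\ge J(b-K)$. For $b<K$ this inequality is trivial.

If $H_{T-1}>b$, the path costs at least $J(b)\ge\lceil(b+1)/M\rceil\gamma$. Otherwise the last timeslot costs at least $\gamma$. Since $H_{T-1}\ge b+1-M$, the earlier timeslots cost at least $(\lceil(b+1)/M\rceil-1)\gamma$. This proves the bound on $J_0$. The values of $I^*$ follow from (4). ∎

## Appendix B: Proof of Lemma 2

We show that each $R_t$ has, at every point, a subgradient in a suitable class of functions.

**Step 1: the class.** Let $\mathcal C$ consist of the functions $f:\mathbb Z\to\mathbb R$, constant on $x\le0$, such that $g=e^f$ has the following property for some $z\ge1$:

$$x\mapsto z\,g(x-K)-g(x)\ \text{ is nonnegative and nonincreasing on }\mathbb Z.\tag{6}$$

With $\Delta g(x)=g(x)-g(x-1)$, the monotonicity in (6) reads

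$$\Delta g(x)\ge z\,\Delta g(x-K).\tag{7}$$

Since $\Delta g=0$ on $x\le0$, it follows that $g$ is nondecreasing.

Put $\nabla f(x)=f(x)-f(x-K)$. Dividing (6) by $g(x-K)$ shows that $z-e^{\nabla f}$ is nonnegative and nonincreasing. So $\nabla f$ is nondecreasing, with values in $[0,\log z]$. As $\nabla N_c(x)=\mathbf 1\{x>c\}$, we obtain

$$f=f(0)+\sum_{c\ge0}\lambda_cN_c,\qquad \lambda_c=\nabla f(c+1)-\nabla f(c)\ge0.\tag{8}$$

**Step 2: three properties of $\mathcal C$.**

*Property 1: $\theta N_b\in\mathcal C$ for $\theta\ge0$.* With $z=e^\theta$, the function in (6) is $(z-1)\mathbf 1\{x\le b\}$.

*Property 2: if $f\in\mathcal C$, then $Lf(x):=\log\sum_ap_ae^{f(x^++a)}$ is in $\mathcal C$.* The function $\tilde G(x)=\sum_ap_ag(x+a)$ is nondecreasing and satisfies (6), by linearity. Let $G(x)=\tilde G(x^+)$. Then $\Delta G(x)=\Delta\tilde G(x)\mathbf 1\{x\ge1\}$, so (7) holds for $G$. Nonnegativity in (6) holds for $x\ge0$ because $G(x)=\tilde G(x)$ and $G(x-K)\ge\tilde G(x-K)$. It holds for $x<0$ because $G$ is constant there.

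*Property 3: if $f\in\mathcal C$ and $h\ge0$, then $f^{[h]}:=f(0)+\sum_{0\le c<h}\lambda_cN_c$ is in $\mathcal C$.* Use the constant $z'=e^{\nabla f(h)}\in[1,z]$. For $x\ge h$ we have $\nabla f^{[h]}(x)=\nabla f(h)$, so the function in (6) vanishes. For $x\le h$ we have $f^{[h]}=f$, so it equals $z'g(x-K)-g(x)$. This is nonincreasing by (7), since $z'\le z$ and $\Delta g\ge0$. It vanishes at $h$, so it is also nonnegative.

**Step 3: subgradients.** Call $F:\mathcal P_m\to\mathbb R$ *admissible* if it is continuous and every $\mu\in\mathcal P_m$ has a *subgradient* $f\in\mathcal C$, meaning that

$$F(\mu')\ge F(\mu)+(\mu'-\mu)(f)-o(\Vert\mu'-\mu\Vert)\quad\text{as }\mu'\to\mu\text{ in }\mathcal P_m.$$

An admissible $F$ is monotone for $\succeq$. Indeed, let $\mu'\succeq\mu$. By (8), $(\mu'-\mu)(f)\ge0$ for every $f\in\mathcal C$. So the continuous function $s\mapsto F(\mu+s(\mu'-\mu))$ has a nonnegative lower right derivative at every $s\in[0,1)$. It is therefore nondecreasing.

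By Property 1, $U_T$ is admissible. It remains to show that the two operations in the recursion preserve admissibility.

*Service.* Let $F$ be admissible and fix $\nu$. Let $f$ be a subgradient of $F$ at $W\nu$, and put $h=\min\{c\ge0:\nu(N_c)\le1\}$. By (2), (8) and convexity of the positive part,

$$(W\nu'-W\nu)(f)\ge\sum_{0\le c<h}\lambda_c(\nu'-\nu)(N_c)=(\nu'-\nu)(f^{[h]}).$$

The map $W$ is Lipschitz on $\mathcal P_m$ by (2). Hence $f^{[h]}$ is a subgradient of $F\circ W$ at $\nu$, and it lies in $\mathcal C$ by Property 3.

*Arrivals.* Let $F$ be admissible and put $R(\mu)=\max_\kappa\{F(\mu*\kappa)-D(\kappa|\mu)\}$. This is continuous, because the objective is jointly continuous and the set of kernels is compact.

Fix $\mu$, a maximizer $\kappa$, and a subgradient $f$ of $F$ at $\mu*\kappa$. Define $\kappa^f_x(a)=p_ae^{f(x+a)-Lf(x)}$. Every kernel $\rho$ satisfies the Gibbs identity

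$$(\mu*\rho)(f)-D(\rho|\mu)=\mu(Lf)-E(\rho),\qquad E(\rho)=\sum_x\mu(x)D(\rho_x\Vert\kappa^f_x).\tag{9}$$

By convexity, $E((1-s)\kappa+s\kappa^f)\le(1-s)E(\kappa)$. So moving from $\kappa$ to this mixture raises the objective by at least $sE(\kappa)-o(s)$. Maximality forces $E(\kappa)=0$, and hence $\kappa=\kappa^f$ on the support of $\mu$.

Now use $\kappa^f$ as a candidate at $\mu'$. The subgradient inequality, together with (9) at $\mu$ and at $\mu'$, gives

$$R(\mu')\ge R(\mu)+(\mu'-\mu)(Lf)-o(\Vert\mu'-\mu\Vert).$$

By Property 2, $R$ is admissible. ∎

## Appendix C: Proof of Theorem 1

We use the method of types [10, Lemma 2.1.9], applied to each group of queues of equal length. Suppose the queue lengths have empirical distribution $\mu\in\mathcal P_m$. Then each attainable empirical kernel $\kappa$ of the arrivals has probability between

$$(n+1)^{-(m+1)(M+1)}e^{-nD(\kappa|\mu)}\quad\text{and}\quad e^{-nD(\kappa|\mu)}.\tag{10}$$

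Also, $D(\kappa|\mu)$ is a uniformly continuous function of the joint law $\mu(x)\kappa_x(a)$, because all $p_a>0$.

Fix $c\ge0$ and a path of length $T$ and cost $C$ with $\nu_T(N_c)>1$. Choose a nondecreasing $C^1$ function $\psi\le0$ that equals $-C-1$ on $(-\infty,1]$ and vanishes at $\nu_T(N_c)$. Apply Lemma 2 with $c$ in place of $b$. Following the path shows that $R_0(\delta_0)\ge-C$.

Run any scheduler from any state and history. Alongside it, run a copy that starts empty and has the same arrivals and the same offered service. The queues of the copy are never longer than the real ones. Let $\tilde\nu_t,\tilde\mu_t\in\mathcal P_{tM}$ be its empirical distributions before and after service.

Round a maximizing kernel at $\tilde\mu_{t-1}$ to an attainable one. This changes the joint law by $O(1/n)$. So (10) and uniform continuity give, uniformly in the past,

$$\mathbb E\big[e^{nU_t(\tilde\nu_t)}\mid\text{timeslots before }t\big]\ge e^{nR_{t-1}(\tilde\mu_{t-1})-o(n)}.$$

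For $t\ge2$, (3) and Lemma 2 give $R_{t-1}(\tilde\mu_{t-1})\ge U_{t-1}(\tilde\nu_{t-1})$. Iterating, we get

$$e^{-nC-o(n)}\le\mathbb E\,e^{nU_T(\tilde\nu_T)}\le\mathbb P(\tilde\nu_T(N_c)>1)+e^{-n(C+1)}.$$

By (3), it follows that $\mathbb P(\hat Q(T)>c)\ge e^{-nC-o(n)}$.

With conditional probability $(p_Mq_0^n)^j$, a longest queue then receives $M$ packets and sees only zero rates in each of the next $j$ timeslots. Taking $c=b-jM$ and optimizing over paths gives $\overline I(b)\le j\beta+J(b-jM)$. If $b-jM<0$, these $j$ timeslots suffice on their own. The estimates are uniform in the initial state and history, so they hold in steady state. ∎

## Appendix D: Proof of Lemma 3

Note that $q_K^k=n^{-o(1)}$. The number of cells clear for a given queue is binomial, with mean $n^{3/4-o(1)}\ge2u$. By the Chernoff bound, each queue is weak with probability at most $\exp(-n^{3/4-o(1)})$, independently of the others. So $v$ or more queues are weak with probability at most $2^n\exp(-n^{5/4-o(1)})$.

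The other condition for regularity fails with probability at most

$$2^n(nk)^u(1-q_K^k)^{u^2}\le\exp(-n^{4/3-o(1)}).$$

This proves the first bound.

A queue with fewer than $v$ adequate windows has at most

$$d=vw+\lceil n/w\rceil kK+w+k\lceil n^{3/4}\rceil=o(n)$$

nonzero rates. So a timeslot is faded with probability at most $n\binom ndq_0^{\,n-d}=e^{-n\beta+o(n)}$. Likewise, it is thin with probability at most $2n\binom nu(1-q_K)^{n-u}=e^{-n\beta'+o(n)}$. An infinite exponent means that the probability is zero. ∎

## Appendix E: Proof of Lemma 4

If WP stops in Step 2, every queue is offered $K\ge Kd_i$ packets, and all three claims hold. Assume that it does not stop there.

Suppose that $u$ queues are still waiting after Step 4. The misses are disjoint, and none is clear for any of these queues. By regularity there are fewer than $u$ misses. So the number of servers not allocated in Step 4 is at most

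$$uk+v(w+k)+k+k\lceil n^{3/4}\rceil<\ell .$$

The four terms count misses, positions skipped because of used windows, the end of the sweep, and the reserve. Step 4 has then allocated more than $n-\ell\ge\sum_id_i$ servers, which is impossible.

Hence fewer than $u$ queues wait after Step 4. Each has at least $u$ clear cells, so Step 5 serves them all. Only weak queues can fall short, which proves (a).

If the timeslot is not faded, each of the fewer than $v$ weak queues has at least $v$ adequate windows. Step 3 then serves all those with $d_i\ge1$, which proves (b).

For (c), put $c=\hat Q(t-1)+M-K$. Each queue has at most one block higher than $c$. If there are at most $n-\ell$ such blocks, all are selected, and (b) gives the claim.

Otherwise every selected block is higher than $c$, so all $d_i\le1$ and GA is run. By regularity, any $u$ queues and any $u$ servers span a link. Since the timeslot is not thin, the required neighbors exist. So GA cannot fail, contrary to our assumption. ∎

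## Appendix F: Proof of Lemma 5

Call a timeslot *calm* if it is regular, not faded, and $\sum_i\lceil A_i(t)/K\rceil\le(1-\alpha/2)n$. Calmness is independent across timeslots. By Lemma 3 and the Chernoff bound, it fails with probability at most $e^{-\zeta n}$ for some $\zeta>0$.

Take $n$ so large that $k\ge m_0+1$ and $\ell\le\alpha n/4$. Put $B(t)=\lceil\hat Q(t)/K\rceil$, which rises by at most $m_0$ per timeslot.

Let timeslot $t$ be calm and let $B(t-1)\le h$. After arrivals, at most $(1-\alpha/2)n$ blocks are higher than $hK$, with at most $m_0$ in each queue. All of them are selected and served, so $B(t)\le h$.

If $h\ge1$, let $y(t)=\sum_iN_{(h-1)K}(Q_i(t))$, and note that $y(t-1)\le n$. After arrivals, each queue has at most $m_0+1$ blocks higher than $(h-1)K$. So Lemma 4(b) gives

$$y(t)\le\big(y(t-1)+(1-\alpha/2)n-(n-\ell)\big)^+\le(y(t-1)-\alpha n/4)^+ .$$

Thus a calm timeslot never raises $B$, and $k_0=\lceil4/\alpha\rceil$ consecutive calm timeslots lower a positive $B$.

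Let $\sigma=\min\{t\ge1:\hat Q(t)=0\}$. Suppose that $\sigma>t$ and that $r$ of the first $t$ timeslots are not calm. Splitting time into groups of $k_0$ timeslots gives

$$1\le B(t)\le B(0)+m_0r-(\lfloor t/k_0\rfloor-r).$$

Hence $(m_0+1)r\ge t/k_0-B(0)$, and

$$\mathbb P(\sigma>t)\le2^t\exp\Big(-\zeta n\,\frac{t/k_0-B(0)}{m_0+1}\Big).$$

For large $n$, the empty state is therefore positive recurrent and is reached from every state. So $\pi$ exists and is unique. The cycle formula gives

$$\pi(\hat Q>b)\le\sum_{t\ge1}\mathbb P_0(\hat Q(t)>b,\ \sigma>t).$$

For a large enough constant $T$, the terms with $t>T$ sum to at most $e^{-nL}$. ∎

## Appendix G: Proof of Lemma 6

**A perturbed path.** By (2),

$$(W\nu)\{x>c\}=\min\{\nu\{x>c\},\ (\nu(N_c)-1)^+\},\qquad c\ge0.$$

So $W$ preserves the usual stochastic order.

Fix $\epsilon\in(0,1)$. We build inductively a second path, marked by primes, that stochastically dominates the given one. In timeslot $t$, couple $V\sim\mu_{t-1}$ and $V'\sim\mu'_{t-1}$ so that $V\le V'$. Given $(V,V')$, draw $A$ from the law that $\kappa_t$ assigns to $V$. Toss an independent coin with heads probability $\epsilon$. Put $A'=M$ on heads and $A'=A$ on tails.

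Let $\kappa'_t$ be the conditional law of $A'$ given $V'$. Since $V+A\le V'+A'$, domination persists. By convexity, the new path costs at most $\epsilon T\log(1/p_M)$ more than the old one.

**Claim.** Let $c\ge0$, and suppose that $\nu_t(N_c)=\nu'_t(N_c)=r$ is a positive integer. Then in timeslot $t$, almost surely,

$$c+(r-1)K<V+A\le V'+M\le c+rK.\tag{11}$$

We prove this by induction on $t$. The variables $N_c(V+A)\le N_c(V'+A')$ have equal means, so they are almost surely equal. Conditioning on heads gives

$$N_c(V+A)=N_c(V+M)=N_c(V'+M)\quad\text{almost surely}.$$

We must show that this common value, whose mean is $r$, is constant.

For $e<0$ we have $N_e=1+N_{e+K}$ on $x\ge0$. So there are integers $i,c'\ge0$ with $N_c(x+M)=i+N_{c'}(x)$ for all $x\ge0$. Then

$$\mu_{t-1}(N_{c'})=\mu'_{t-1}(N_{c'})=r-i .$$

If $r=i$, as must happen when $t=1$, then $N_{c'}(V')=0$ almost surely and we are done.

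Otherwise (2) gives $\nu_{t-1}(N_{c'})=\nu'_{t-1}(N_{c'})=r-i+1$. By induction, $\nu'_{t-1}$ is carried by the $K$ consecutive positive integers on which $N_{c'}=r-i+1$. So $W$ removes exactly the top block of each queue, and $N_{c'}(V')=r-i$ almost surely. This proves the Claim.

**Part (a).** Let $H'_t$ be the largest point in the support of $\mu'_t$. We show that $h_t\le H'_t$ for all $t$. At a first violation, put $c=h_t-1\ge H'_t$. By domination and (5),

$$1\le\nu_t(N_c)\le\nu'_t(N_c)\le1.$$

Now (11) gives $H'_{t-1}+M\le c+K$. Hence $h_t>h_{t-1}+M-K$, a contradiction. So $H'_T\ge h_T$, and the perturbed path costs at least $J(h_T-1)$. Let $\epsilon\downarrow0$.

**Part (b).** Suppose that a path has $\nu_T(N_b)\ge1$ and cost $C<J(b)$. For small $\epsilon$ the perturbed path also costs less than $J(b)$. So $\nu_T(N_b)=\nu'_T(N_b)=1$.

Put $y_i=b-i(M-K)$, and let $s$ be the least positive integer with $y_s<K$. We show for $1\le i\le s$ that in timeslot $T-i+1$, almost surely,

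$$A>M-K\quad\text{and}\quad V,V'\in(y_i-K,\,y_i].$$

For $i=1$ this follows from (11) with $(c,r)=(b,1)$. Suppose it holds for some $i<s$. Then $y_i\ge K$, so $V>0$ and $T-i\ge1$. Both $\mu_{T-i}$ and $\mu'_{T-i}$ give $N_{y_i-K}$ mean one. By (2), the Claim applies in timeslot $T-i$ with $(c,r)=(y_i-K,2)$, and it yields the statement for $i+1$.

It follows that $C\ge s\eta$, where $\eta=-\log\sum_{a>M-K}p_a$.

We now build another path. Mark a fraction $\phi>1/2$ of the queues. For $2s$ timeslots, give the marked queues arrivals drawn from $p$ conditioned on exceeding $M-K$, and give the others arrivals drawn from $p$. Water-filling ignores the marks. By convexity, the resulting path costs at most $2s\phi\eta$.

A marked queue receives more than $2s(M-K)$ packets. To end at or below $b<s(M-K)+K$, it must lose more than $s(M-K)-K\ge(4s-1)K$ packets, and hence at least $4s$ blocks. The total mass of blocks removed is at most $2s<4s\phi$. So a positive fraction of the queues ends above $b$.

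Letting $\phi\downarrow1/2$ gives $J(b)\le s\eta\le C$, a contradiction. ∎

## Appendix H: Proof of Theorem 2

Define $I_0$ by (4) with $J_0$ in place of $J$. We first prove

$$\underline I(b)\ge\min\{I^*(b),\ I_0(b)+\beta'\}.\tag{12}$$

By Lemma 5, it suffices to prove this exponent for $\mathbb P_0(\hat Q(T)>b)$ with $T$ fixed. By Lemma 3, we may discard sample paths with a timeslot that is not regular. Label each remaining timeslot *faded*, *thin* (if thin but not faded), or *fine*.

**Step 1: records.** The *record* of a sample path lists, for each $t\le T$, the label and the joint empirical law of $(Q_i(t-1),A_i(t))$. There are polynomially many records. By (10), Lemma 3 and independence, a record has probability at most

$$\exp(-n(C_n+\Gamma)+o(n)).$$

Here $C_n$ is the sum of the costs of its empirical kernels, and $\Gamma$ charges $\beta$ per faded label and $\beta'$ per thin label.

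So it suffices to consider a sequence of sample paths with $\hat Q(T)>b$ and $n\to\infty$, and to show that each limit point of $C_n+\Gamma$ is at least the right side of (12). All queue lengths are at most $TM$. We may therefore assume that the labels and the numbers $h_t=\hat Q(t)$ do not depend on $n$, and that all the empirical laws converge.

**Step 2: the limit is a path.** Let $\nu^n_t$ and $\mu^n_t$ be the empirical distributions before and after service. Once $k\ge TM$, every block is eligible in Step 1 of WP. By (3) and Lemma 4(a), for $c\ge0$,

$$(\nu^n_t(N_c)-1)^+\le\mu^n_t(N_c)\le(\nu^n_t(N_c)-1+\ell/n)^++vk/n.\tag{13}$$

So the limits satisfy $\mu_t=W\nu_t$, and they form a path of cost $C=\lim C_n$.

If timeslot $t$ is not faded, Lemma 4(b) removes the term $vk/n$. If also $h_t\ge1$, then $\mu_t^n(N_{h_t-1})>0$, and hence

$$\nu_t(N_{h_t-1})\ge1.\tag{14}$$

**Step 3: the cost.** Let $s$ be the last timeslot that is not faded, with $s=0$ if there is none. Put $j=T-s$. Then $h_s-1\ge b-jM$.

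If timeslots $1,\dots,s$ are all fine, then Lemma 4(c), (14) and Lemma 6(a) give $C\ge J(b-jM)$. Since $\Gamma=j\beta$, we get $C+\Gamma\ge I^*(b)$.

Otherwise $\Gamma\ge j\beta+\beta'$, and (14) at time $s$ gives $C\ge J_0(b-jM)$. The last inequality is trivial if $h_s=0$. So $C+\Gamma\ge I_0(b)+\beta'$, and (12) is proved.

**Step 4: the two parts of the theorem.** By Lemma 1,

$$I^*(b)\ge I_0(b)\ge\max\{I^*(b-K),\ \lceil(b+1)/M\rceil\min(\beta,\gamma)\}.$$

With (12), this gives the bound in (ii).

For ON-OFF channels $\beta'=\beta$, so

$$I_0(b)+\beta'\ge I^*(b-M)+\beta\ge I^*(b).$$

If $M\ge5K$, then $I_0=I^*$ by Lemma 6(b). If $\beta\le\gamma$ or $b=0$, the bound in (ii) equals $I^*(b)$ by Lemma 1. In each case $\underline I(b)\ge I^*(b)$, and Theorem 1 completes (i).

It remains to compare with (1). Let $y$ attain $\gamma$ and put $y'=(y+p)/2$. Then

$$\sum_{a\ge1}(y'_a-p_a)\lceil a/K\rceil\ge\alpha/2>\epsilon Mm_0,$$

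so $\max_a|y'_a-p_a|\ge\epsilon$. By convexity, $\tau(\epsilon)\le D(y'\Vert p)\le\gamma/2$. The other term of the minimum in (1) is at most $\beta/24$, since $m_0\ge2$ and $1-q_K^{m_0}\ge q_0$. ∎

## Appendix I: Proof of Theorem 3

Compute prefix sums of every row of the channel matrix, in $O(n^2)$ operations. An interval is clear exactly when its total rate is $K$ times its length. So each test for clearness or adequacy takes constant time.

Step 1 sorts at most $nk$ numbers. Identifying the weak queues and running Steps 3–5 takes $O(n^2)$ tests. In GA, the greedy matching takes $O(n^2)$ operations. It is followed by fewer than $u$ augmentations, each taking $O(n+u^2)$ operations. Their total is $O(un+u^3)=O(n^2)$. ∎

## Appendix J: Proof of Theorem 4

Since $\ell=o(n)$, the estimates in Appendix D for regular and faded timeslots remain valid with $n+\ell$ servers.

In Appendix E, the same count shows that if $u$ queues were left waiting, the sweep would have allocated more than $n\ge\sum_i d_i$ servers. So Lemma 4(a) and (b) hold. At most $n$ blocks are higher than $\hat Q(t-1)+M-K$, and all of them are now selected. So Lemma 4(c) holds in every regular timeslot that is not faded. The proof of Lemma 5 is unchanged.

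In Appendix H we may therefore drop the label "thin". The lower bound in (13) acquires an error of at most $\ell/n$, which does not affect the limit. We obtain (12) with $\beta$ in place of $\beta'$. Since $I_0(b)+\beta\ge I^*(b)$, this gives $\underline I(b)\ge I^*(b)$.

For the upper bound, consider the copy in Appendix C with $n+o(n)$ servers. Canceling the service of the extra servers in one timeslot changes only $o(n)$ queues. So $\tilde\mu_t$ is within $o(1)$ of a distribution $\mu\in\mathcal P_{tM}$ with $\mu\succeq W\tilde\nu_t$. By uniform continuity and Lemma 2, $R_t(\tilde\mu_t)\ge U_t(\tilde\nu_t)-o(1)$ for $1\le t<T$.

Choose $\psi$ to equal $-C-1$ on $(-\infty,1+\delta]$, where $0<\delta<\nu_T(N_c)-1$. The same iteration gives

$$\mathbb P(\tilde\nu_T(N_c)>1+\delta)\ge e^{-nC-o(n)}.$$

For large $n$ this event forces $\hat Q(T)>c$. A disconnection still has probability $e^{-n\beta+o(n)}$, so $\overline I(b)\le I^*(b)$. ∎
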